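# Sixth-Order Accuracy of Toeplitz Relaxations of the Two-Dimensional Atomic Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two-dimensional (2-D) atomic norm is usually computed through a semidefinite relaxation built on a two-level Toeplitz matrix, which can be tightened by enlarging that matrix. This paper determines the worst-case accuracy of these relaxations up to a logarithmic factor. If each side of the array is enlarged by a factor $K\ge1$, the largest relative error over all signals lies between $cK^{-6}$ and $CK^{-6}\log^6(2K)$, with constants independent of the data size. No sparsity, separation or rank condition is assumed. Earlier general guarantees decay quadratically. The same exponent is obtained for the sum-of-squares hierarchy on the 2-D torus and for the defect in the 2-D Carathéodory theorem. In three or more dimensions the exponent is at most four.

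**Index Terms**—atomic norm, Carathéodory theorem, convergence rate, sums of squares, two-level Toeplitz matrix

## I. INTRODUCTION

Mixtures of 2-D sinusoids describe delay–Doppler radar returns, multipath channels and images of point sources. Atomic norm minimization estimates their frequencies without a grid. In one dimension, Carathéodory's theorem turns it into a semidefinite program (SDP) [2]. Chi and Chen [1] proved a recovery guarantee for the 2-D atomic norm. Their SDP, however, is only a relaxation, because a positive semidefinite two-level Toeplitz matrix need not come from a positive measure [3].

Xu *et al.* [4] embedded that SDP in a hierarchy with larger Toeplitz matrices. The hierarchy converges to the atomic norm, and rank tests can certify exactness on a given instance [5], [6]. These results do not say how accurate a given level is for an arbitrary signal.

In dual form, this is a question about the degree needed to write a positive trigonometric polynomial as a sum of squares. In two variables some degree always suffices, even if the polynomial has zeros [7], but no bound in terms of the original degree exists. For large data sizes, no exact SDP exists at all [8]. The best published worst-case rate known to us at degree $\ell$ is $O(\ell^{-2})$ [9], [10]. Faster convergence is proved in [9] under nondegeneracy conditions on the minimizers.

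We show that the worst-case exponent is six. The main step is a local theorem: on a window of radius $\rho$, adding $C\rho^6$ to a nonnegative analytic function of two variables makes it a sum of squares of uniformly bounded analytic functions. The choice of scale and the treatment of double zeros follow Fefferman and Phong [11]. The new work concerns zeros of order four, including all their degenerations. It uses Hilbert's theorem on quartics [12], Blekherman's description of the boundary of the sextic sums of squares [13], and the Eisenbud–Levine degree formula [14].

Section II defines the relaxations, Section III states the results, and Section IV proves the lower bound. Section V concludes, and the appendices prove the upper bound. We write $a\lesssim b$ for $a=O(b)$. The degree of a trigonometric polynomial means its largest degree in any one variable.

## II. PROBLEM FORMULATION AND RELATED WORK

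### A. Problem Formulation

Let $J_N=\{-N,\dots,N\}^2$. The atomic norm of $\boldsymbol x\in\mathbb C^{J_N}$ is

$$\|\boldsymbol x\|_{\mathcal A}=\min\Big\{\sum_i|d_i|:\ x_k=\sum_i d_ie^{jk\cdot\omega_i}\ \text{ for all }k\in J_N\Big\}.$$

For $\ell\ge N$, write $\mathcal S(u)=(u_{k-k'})_{k,k'\in J_\ell}$ and define

$$\|\boldsymbol x\|_{(\ell)}=\min_{u,t,\tilde{\boldsymbol x}}\left\{\frac{u_0+t}{2}:\ \begin{bmatrix}\mathcal S(u)&\tilde{\boldsymbol x}\\ \tilde{\boldsymbol x}^*&t\end{bmatrix}\succeq0,\quad \tilde{\boldsymbol x}|_{J_N}=\boldsymbol x\right\}.\tag{1}$$

Up to the normalization of the atoms, $\ell=N$ gives the program of [1]. Larger $\ell$ gives the hierarchy of [4], in the form used in [6]. As in [1], $\|\boldsymbol x\|_{(\ell)}\le\|\boldsymbol x\|_{\mathcal A}$. We study the worst-case gap

$$\gamma(N,\ell)=\sup_{\boldsymbol x\ne0}\frac{\|\boldsymbol x\|_{\mathcal A}}{\|\boldsymbol x\|_{(\ell)}}-1 .$$

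Let $\Sigma_\ell$ be the closed convex cone of sums $\sum_i|g_i|^2$, where the $g_i$ are trigonometric polynomials of degree at most $\ell$. The condition $\mathcal S(u)\succeq0$ says that the functional $\Lambda_u(e^{jk\cdot\omega})=u_k$ is nonnegative on $\Sigma_\ell$.

### B. Conventional Kernel Approach

The bounds of [9], [10] come from convolution with a kernel that is a sum of squares. A nonnegative kernel of degree $\ell$ has variance at least of order $\ell^{-2}$, which produces the quadratic rate. A frequency grid with $\ell$ points per axis has an error of the same order. These bounds therefore show no gain in accuracy from the semidefinite constraint.

## III. ACCURACY OF THE TOEPLITZ RELAXATIONS

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $\ell\ge N\ge2$,*

$$c\Big(\frac N\ell\Big)^6\ \le\ \gamma(N,\ell)\ \le\ C\Big(\frac N\ell\log\frac{2\ell}{N}\Big)^6 .$$

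The upper bound is derived from the following statement about polynomials.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) If $p\ge0$ is a bivariate trigonometric polynomial of degree at most $n$, and $1\le n\le\ell$, then*

$$p+C\Big(\frac n\ell\log\frac{2\ell}{n}\Big)^6\|p\|_\infty\in\Sigma_\ell .$$

*(b) For all $\ell\ge n\ge2$, there is a $p$ of degree at most $n$ with $0\le p\le1$ and $p+c(n/\ell)^6\notin\Sigma_\ell$.*

The upper bounds are proved in Appendix B. By Theorem 1, relative accuracy $\epsilon$ is reached with a matrix of order $O(N^2\epsilon^{-1/3}\log^2(1/\epsilon))$, and the hierarchy needs order $\Omega(N^2\epsilon^{-1/3})$. A quadratic rate would require order $N^2\epsilon^{-1}$.

For $\ell=N$, the theorem says that the SDP of [1] is within an absolute constant factor of the atomic norm. It also says that the two norms differ on every such array of size $5\times5$ or more, although equality is what is observed in experiments [6].

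Theorem 2(a) also gives the rate $O((\log\ell/\ell)^6)$ for the Schmüdgen hierarchy on $[-1,1]^2$, improving the quadratic rate of [10] in two variables. To see this, substitute cosines for the two variables and average the sum of squares over the sign changes of $\omega_1,\omega_2$.

Finally, we obtain a quantitative substitute for the Carathéodory theorem that was missing in [1].

**Corollary 1.** *If $\mathcal S(u)\succeq0$ at level $\ell\ge N\ge2$, then $u_k=\sum_i\sigma_ie^{jk\cdot\omega_i}$ on $J_N$, with real weights satisfying*

$$\sum_{\sigma_i<0}|\sigma_i|\le\tfrac12\gamma(N,\ell)\,u_0 .$$

*For some such $u$, every representation has negative mass at least $c(N/\ell)^6u_0>0$.*

*Proof.* In (1), take $t=u_0$ and let $\tilde{\boldsymbol x}$ be the central column of $\mathcal S(u)$. This shows that $\|u|_{J_N}\|_{(\ell)}\le u_0$. Since $u_{-k}=\overline{u_k}$, the weights of an optimal atomic decomposition may be replaced by their real parts. These sum to $u_0$, and their absolute values sum to at most $(1+\gamma)u_0$. The last assertion follows from (2) below. $\square$

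## IV. A MATCHING LOWER BOUND

We shrink the Motzkin polynomial

$$M(\zeta)=\zeta_1^4\zeta_2^2+\zeta_1^2\zeta_2^4-3\zeta_1^2\zeta_2^2+1$$

below the resolution of the relaxation. This polynomial is nonnegative and lies outside the closed cone of sums of squares of cubics. Rescaled polynomials of this kind underlie the qualitative obstructions in [8], [15].

*Proof of Theorem 2(b).* Let $m=\lfloor n/2\rfloor$ and $X_a=\sin(m\omega_a/2)$ for $a=1,2$. Let $\delta=\eta m/\ell$, where $\eta$ is a small absolute constant. The function $p=\delta^6M(X/\delta)$ is a trigonometric polynomial of degree at most $n$, and $0\le p\le3$.

Suppose that $p+\eta\delta^6=|g|^2$ for a vector $g$ of trigonometric polynomials of degree at most $\ell$. Put $G(z)=(\ell/m)^3g(z/\ell)$. Then $|G(z)|\lesssim(1+|z|)^3$ on $\mathbb R^2$. Hence $G(z)\prod_a(\sin z_a/z_a)^3$ is bounded and has exponential type at most $4$ in each variable. By Bernstein's inequality, the derivatives of $G$ up to order four are bounded near the origin by absolute constants.

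The same holds in the coordinates $Z_a=(\ell/m)\sin(mz_a/2\ell)$. Set $Z=\eta\zeta$ with $\zeta\in[-1,1]^2$. Taylor's formula gives $\eta^{-3}G=H(\zeta)+O(\eta)$, where $H$ is a vector of cubics. Since $\eta^{-6}|G|^2=M(\zeta)+\eta$, we get $M=|H|^2+O(\eta)$ on $[-1,1]^2$. This is impossible for small $\eta$, so $p/3$ has the required property. $\square$

Take $n=N$ in Theorem 2(b). Separation from $\Sigma_\ell$ yields $u$ with

$$\mathcal S(u)\succeq0,\qquad u_0=1,\qquad \Lambda_u(p)<-c(N/\ell)^6 .\tag{2}$$

For $\boldsymbol x=u|_{J_N}$, we have $\|\boldsymbol x\|_{(\ell)}\le1$ and $\|\boldsymbol x\|_{\mathcal A}\ge\Lambda_u(1-p)$. This proves the lower bound in Theorem 1.

**Remark 1.** In three or more dimensions, run the same proof with $X_a=\sin(m\omega_a)$, quadratic Taylor polynomials and the Choi–Lam quartic

$$\zeta_1^2\zeta_2^2+\zeta_2^2\zeta_3^2+\zeta_3^2\zeta_1^2-4\zeta_1\zeta_2\zeta_3+1 .$$

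It gives a gap of at least $c(N/\ell)^4$. Sixth-order accuracy is therefore special to two dimensions.

## V. CONCLUSIONS

The Toeplitz relaxations of the 2-D atomic norm converge with worst-case exponent exactly six, uniformly in the data size. We have not determined whether the logarithmic factor is necessary. The constant in the upper bound comes from a compactness argument and is not explicit.

## APPENDIX A: USEFUL LEMMAS

A holomorphic function is called *real* if it is real at real points. We write $f^\sharp(z)=\overline{f(\bar z)}$, so that $ff^\sharp$ is a sum of two squares of real functions.

**Lemma 1** (Hilbert [12]). *A nonnegative bivariate polynomial of total degree at most four is a sum of squares of quadratics.*

**Lemma 2** (Blekherman [13]). *Let $\Lambda$ span an extreme ray of the cone dual to the sums of squares of ternary cubic forms. If $\Lambda$ is not a point evaluation, then the kernel of $(a,b)\mapsto\Lambda(ab)$ on cubics has dimension three and no common zero in $\mathbb{CP}^2$.*

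**Lemma 3** (Eisenbud–Levine [14]). *Let $g=(g_1,g_2,g_3)$ be real ternary forms with no common zero in $\mathbb{CP}^2$. Let $\Lambda$ be a linear functional on $\mathbb R[x,y,t]/(g)$ that is positive on $\det Dg$. Then the degree of $g/|g|:S^2\to S^2$ equals the signature of $(a,b)\mapsto\Lambda(ab)$.*

For three cubics, this algebra has graded pieces of dimensions $1,3,6,7,6,3,1$. The last piece is spanned by $\det Dg$, and multiplication pairs complementary pieces perfectly.

**Lemma 4.** *Let $\varphi$ be bounded and holomorphic on a disc centered at $0$, and nonnegative on its real diameter. Then $\varphi=ff^\sharp$ with $f$ holomorphic and $|f|^2\le\sup|\varphi|$.*

*Proof.* Assume $\varphi\not\equiv0$. Let $B$ be the Blaschke product of the zeros in the upper half-disc and half of each real zero. Then $\psi=\varphi/(BB^\sharp)$ is zero-free, positive on the diameter and bounded by $\sup|\varphi|$. Take $f=B\sqrt\psi$. $\square$

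**Lemma 5.** *If $r$ is a real bivariate trigonometric polynomial of degree at most $\ell$, then $r+C\|r\|_\infty\in\Sigma_\ell$.*

*Proof.* A compactly supported Lipschitz function $\phi$ on $\mathbb R$ has an integrable Fourier transform. The multipliers $\phi(k/m)$ are therefore bounded on $L^\infty$, uniformly in $m$. The Fejér kernel $F\in\Sigma_\ell$ has coefficients $\prod_a(1-|k_a|/(2\ell+1))$. Choosing $\phi(s)=1/(1-|s|)$ for $|s|\le1/2$, we can write $r=F*\tilde r$ with $\|\tilde r\|_\infty\le C\|r\|_\infty$. Then $F*(\tilde r+C\|r\|_\infty)\in\Sigma_\ell$. $\square$

## APPENDIX B: PROOF OF THE UPPER BOUNDS

We state the local theorem, patch its decompositions over the torus, and then pass to the norms. Write $z=(x,y)$ and $\mathbb D_\rho^2=\{z\in\mathbb C^2:|x|,|y|<\rho\}$.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $p=\sum_\alpha p_\alpha z^\alpha$ have real coefficients $|p_\alpha|\le1$, and suppose that $p\ge C_0\rho^6>0$ on $(-1,1)^2$. Then, on $\mathbb D_\rho^2$, $p$ is a sum of at most $C_0$ squares of real holomorphic functions bounded by $C_0$.*

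The proof is in Appendix C.

### A. Proof of Theorem 2(a)

Assume $0\le p\le1$ and let $K=\ell/n$. Lemma 5 covers bounded $K$. Put

$$D=\lceil6\log_2K\rceil,\qquad \rho=336D/K,\qquad h=\rho/(8n),\qquad \epsilon_0=2C_0\rho^6,$$

with $K$ so large that $\rho,\epsilon_0\le1$.

Fix a center $\omega_0$ and write $\theta=\omega-\omega_0\in[-\pi,\pi]^2$. By Bernstein's inequality, Proposition 1 applies to $(p(\omega_0+z/n)+\epsilon_0)/2$. Thus $p+\epsilon_0=\sum_ig_i^2$ on the complex polydisc of radius $\rho/n$ about $\omega_0$.

In the variables $\xi_a=h^{-1}\sin\theta_a$, the $g_i$ are bounded and holomorphic for $|\xi_a|\le4$. Let $G_{\omega_0,i}$ be their Taylor polynomials in $\xi$ of degree $D$. These are trigonometric polynomials of degree at most $D$. Cauchy's estimates give

$$|G_{\omega_0,i}-g_i|\lesssim2^{-D}\quad\text{for }|\theta|_\infty\le h,\qquad |G_{\omega_0,i}|\lesssim\max(1,|\theta|_\infty/h)^D .$$

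One decomposition serves all sufficiently close centers, so these choices can be made measurable in $\omega_0$.

Let $m=\lceil2\pi/h\rceil$ and

$$\chi(\theta)=\prod_{a=1}^2\left(\frac{\sin((m+\frac12)\theta_a)}{(2m+1)\sin(\theta_a/2)}\right)^{2D}.$$

Then $\chi^2\le(h/4|\theta|_\infty)^{4D}$. Since $\chi(0)=\|\chi\|_\infty=1$, Bernstein's inequality gives $\int\chi^2\gtrsim h^2/D^2$. Define

$$\sigma(\omega)=\Big(\int\chi^2\Big)^{-1}\int\chi^2(\omega-\omega_0)\sum_iG_{\omega_0,i}(\omega)^2\,d\omega_0 .$$

Each product $\chi G_{\omega_0,i}$ has degree at most $2Dm+D\le\ell/2$. Hence $\sigma\in\Sigma_\ell$ and $\deg\sigma\le\ell$. Splitting the integral at $|\theta|_\infty=h$ gives

$$\|p+\epsilon_0-\sigma\|_\infty\lesssim2^{-D}+D^24^{-4D}\lesssim K^{-6}.$$

Applying Lemma 5 to this remainder completes the proof. $\square$

### B. Proof of the Upper Bound in Theorem 1

Let $Q=\sum_{k\in J_N}q_ke^{jk\cdot\omega}$ satisfy $|Q|\le1$. Every feasible point of (1) obeys

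$$\Big|\sum_kq_kx_k\Big|^2\le t\,\Lambda_u(|Q|^2).$$

The supremum of the left side over $Q$ is $\|\boldsymbol x\|_{\mathcal A}^2$. It therefore suffices to show $\Lambda_u(|Q|^2)\le(1+\epsilon)u_0$, with $\epsilon$ of the claimed order.

If $\ell\ge2N$, apply Theorem 2(a) to $1-|Q|^2$.

If $\ell<2N$, only a constant bound is needed. Use triangular multipliers of width $N$ to split $Q$ into at most $25$ pieces $Q_i$, with spectra in $J_N$, $\|Q_i\|_\infty\lesssim1$ and $\deg|Q_i|^2\le N$. Lemma 5 gives $\Lambda_u(|Q_i|^2)\lesssim u_0$. Conclude by the triangle inequality for the seminorm $\Lambda_u(|\cdot|^2)^{1/2}$. $\square$

## APPENDIX C: PROOF OF PROPOSITION 1

### A. Conventions

If the proposition fails, there is a counterexample for each $C_0=\nu\in\mathbb N$. From here on, all objects depend on $\nu\to\infty$. We suppress this index and pass to subsequences freely. Implied constants are independent of $\nu$.

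A sequence of holomorphic functions is *bounded* if it is uniformly bounded on a fixed neighborhood of the origin. We may then assume that it converges, and we mark its limit by the subscript $\infty$.

We say that $p$ is a *sum of squares at scale $\rho$* if it is a sum of $O(1)$ squares of real holomorphic functions that are $O(1)$ on $\mathbb D_\rho^2$. It suffices to prove this along a subsequence, assuming

$$p\ge\epsilon\ \text{ on }(-1,1)^2,\qquad \epsilon/\rho^6\to\infty .\tag{3}$$

In particular, $\rho\to0$.

We will also use functions

$$W(x,y)=y^4+a(x)y^2+b(x)y+c(x),\tag{4}$$

where $a,b,c$ are bounded, real and holomorphic, and $W\ge0$ for all real $y$ and all $x$ in a fixed interval about $0$. We call $W$ a *fibred sum of squares at scale $\rho$* if it is a sum of $O(1)$ squares of real polynomials of degree at most two in $y$, whose coefficients are holomorphic and $O(1)$ for $|x|<\rho$. Such an identity holds for every $y$, so it survives anisotropic rescaling.

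### B. Zeros of Order Less Than Four

**Lemma 6.** *Let $p$ be bounded and nonnegative on a fixed real neighborhood of $0$. If $p_\infty$ has order $0$ or $2$ at the origin, then $p$ is a sum of squares at a fixed scale.*

*Proof.* For order $0$, take a square root. For order $2$, rotate so that $\partial_y^2p_\infty(0)>0$. Solving $\partial_yp(x,h(x))=0$ gives

$$p=u(x,y)\,(y-h(x))^2+\varphi(x)$$

on a fixed neighborhood. Here $u$ is positive at real points and bounded away from zero, and $\varphi(x)=p(x,h(x))\ge0$. Apply Lemma 4 to $\varphi$. $\square$

**Lemma 7.** *Let $W$ be as in (4), with $W_\infty(0,y)=y^4$. If $W$ is a sum of squares at a fixed scale, then it is a fibred sum of squares at a fixed scale.*

*Proof.* Write $W=\sum g_i^2$. Choose real symmetric anticommuting matrices $E_i$ with $E_i^2=I$, and put $\Gamma=\sum g_iE_i$. Then $\Gamma\Gamma^\top=WI$. Since $\sum_i g_{i,\infty}(0,y)^2=y^4$, we have $\Gamma_\infty(0,y)=y^2(E+O(y))$ with $E$ orthogonal.

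Fix a small circle $|y|=r_0$, and then a small disc in $x$. For large $\nu$, all four roots of $W(x,\cdot)$ lie inside the circle. Moreover, $y^{-2}\Gamma$ is within $1/2$ of $E$ in the norm of absolutely convergent Laurent series on the circle.

Let $\Pi$ retain the nonnegative powers of $y$. A Neumann series solves

$$\Pi(Xy^{-2}\Gamma)=I$$

for a matrix power series $X$ in $y$ that is bounded, real and holomorphic in $x$. The matrix $\Omega=X\Gamma$ has no negative powers of $y$. It is therefore a quadratic polynomial in $y$ with leading coefficient $I$.

The identity $\Omega\Omega^\top=W\,XX^\top$ shows that $W$ divides every entry of $\Omega\Omega^\top$. Comparing leading coefficients gives $\Omega\Omega^\top=WI$. The first row of $\Omega$ supplies the squares. $\square$

**Lemma 8.** *If $W$ is as in (4) and $W_\infty$ has order less than four at the origin, then $W$ is a fibred sum of squares at a fixed scale.*

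*Proof.* If $W_\infty(0,y)=y^4$, combine Lemmas 6 and 7.

If $W_\infty(0,\cdot)$ has no real root, the roots in the upper half-plane define a holomorphic monic quadratic factor $f$, and $W=ff^\sharp$.

Otherwise, since the roots sum to zero, there is a real root of multiplicity exactly two. Separating it from the other two roots factors $W$ into real monic quadratics with bounded holomorphic coefficients and disjoint roots. Neither factor can have a simple real root. Each is thus of the form $(y+h(x))^2+\varphi(x)$ with $\varphi\ge0$. Apply Lemma 4 and multiply. $\square$

### C. Zeros of Order Four

A nonzero nonnegative binary quartic form $q$ that is not a fourth power is linearly equivalent to one of the following:

1. a positive definite form that is not a square;
2. $y^2(x^2+y^2)$;
3. $x^2y^2$;
4. $|z|^4$.

Here and below, $|z|^2$ denotes the polynomial $x^2+y^2$. The next two lemmas are proved in Appendices D and E.

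**Lemma 9.** *If $q$ is of type 1, 2 or 3, then every nonnegative sextic sufficiently close to $q+|z|^6$ is a sum of squares of cubics.*

**Lemma 10.** *Let $P=F+q_5$, where $F$ is a quartic polynomial and $q_5$ is a quintic form with coefficients $O(\tau)$, $\tau>0$. Suppose that:*

- *$F\to F_\infty$, where $F_\infty\ne|z|^4$ has leading form $|z|^4$ and satisfies $\nabla\Delta F_\infty(0)=0$;*
- *$P\ge0$ on $[-L,L]^2$, where $L\to\infty$ and $\tau L^2\to0$.*

*Then $P=\sum g_i^2+O(\tau^2L^6)$ on $\mathbb D_L^2$, for $O(1)$ real holomorphic functions $g_i=O(L^2)$.*

For a function $f$ with Taylor coefficients $f_\alpha$ at the origin, put

$$r(f)=\max_{|\alpha|\le3}|f_\alpha|^{1/(4-|\alpha|)}.$$

**Lemma 11.** *Let $f$ be bounded, with $f\ge\epsilon$ on a fixed real neighborhood of $0$. Suppose that $f_\infty$ has order four and that its quartic form $q$ is not a fourth power. If $r(f)=o(R)$ and $\epsilon/R^6\to\infty$, then $f$ is a sum of squares at scale $R$, with all $g_i=O(R^2)$.*

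*Proof.* A fixed linear map changes scales only by constants, so let $q$ be of one of the four types. Let $T$ be the Taylor polynomial of $f$ of degree five.

On $\mathbb D_R^2$, a real holomorphic function of the form $\epsilon+O(R^6)$ or $\epsilon/2+O(R^6)$ has a holomorphic square root. That root is $O(R^2)$, because $\epsilon\le r(f)^4$.

*Types 1–3.* For every sufficiently large fixed $C$, the sextic $Q=T-\epsilon+C|z|^6$ is nonnegative on $\mathbb R^2$. Coefficientwise,

$$C^2Q(z/\sqrt C)=q+|z|^6+O(C^{-1/2})+o(1).$$

Fix $C$ large. By Lemma 9, $Q$ is a sum of squares of cubics for large $\nu$. Since $Q=O(R^4)$ on $[-R,R]^2$, these cubics are $O(R^2)$ on $\mathbb D_R^2$. Finally, $f-Q=\epsilon+O(R^6)$ there.

*Type 4.* The polynomial $T_1=T-\epsilon/2$ is at least $\epsilon/4$ on $[-3R,3R]^2$. Since $\nabla\Delta|z|^4=32z$, there is a real point $z_0=O(r(f))$ with $\nabla\Delta T_1(z_0)=0$. Set $\tau=r(T_1(z_0+\cdot))$. Then

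$$(\epsilon/4)^{1/4}\le\tau\lesssim r(f).$$

Let $P(z)=\tau^{-4}T_1(z_0+\tau z)$ and $L=2R/\tau$. Then $L\to\infty$ and $\tau L^2=4R^2/\tau\to0$. The coefficients of $P$ below degree four have largest modulus $1$, and its quintic coefficients are $O(\tau)$. Hence Lemma 10 applies. After scaling back, the error is $O(\tau^6L^6)=O(R^6)$, and it is absorbed by the remaining $\epsilon/2$. $\square$

### D. Completion of the Proof

*Step 1: choice of scale.* Let

$$\lambda=\max_{|\alpha|\le5}|p_\alpha|^{1/(6-|\alpha|)}\le1 .$$

Replace $p,\rho,\epsilon$ by $\lambda^{-6}p(\lambda z),\ \rho/\lambda,\ \epsilon/\lambda^6$. This preserves (3) and the coefficient bounds, and a decomposition of the new function gives one of the old.

Now $p_\infty$ has order at most five. Being nonnegative, it has order $0$, $2$ or $4$. Lemma 6 settles the first two cases.

*Step 2: reduction to (4).* In the case of order four, rotate so that $p_\infty(0,y)$ has order four. Weierstrass preparation and removal of the cubic term give

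$$p=u(x,y)\,W(x,y+h(x))$$

on a fixed neighborhood. Here $u$, $1/u$ and $h$ are bounded, $u$ is positive at real points, and $W$ is as in (4).

We have $W\gtrsim\epsilon$ for all real $y$: near the roots this follows from (3), and away from them $W\gtrsim1$. Make fixed dilations, and change $\epsilon$ and $\rho$ by constant factors. We may then assume that the Taylor coefficients $a_i,b_i,c_i$ have modulus at most $1$, and that $W\ge\epsilon$ on $(-1,1)\times\mathbb R$.

It remains to show that $W$ is a fibred sum of squares at scale $\rho$.

*Step 3: anisotropic rescaling.* Let

$$\mu=\max\Big\{\max_{i\le2}|a_i|^{\frac1{3-i}},\ \max_{i\le4}|b_i|^{\frac1{9/2-i}},\ \max_{i\le5}|c_i|^{\frac1{6-i}}\Big\}\le1 .\tag{5}$$

Replace $W,\rho,\epsilon$ by $\mu^{-6}W(\mu x,\mu^{3/2}y),\ \rho/\mu,\ \epsilon/\mu^6$. The hypotheses are preserved. Fibred decompositions scale back with bounded coefficients, since their terms have degree at most two in $y$. Now one of the coefficients appearing in (5) is nonzero in the limit.

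If $W_\infty$ has order less than four, Lemma 8 finishes the proof. Otherwise, we claim that its quartic form is not a fourth power.

That form has no $xy^3$ term, so the only possible fourth power is $y^4$. In that case, only $b_4$ and $c_5$ among the coefficients in (5) could be nonzero in the limit. Nonnegativity on $y=0$ forces $c_5=0$. Then

$$W_\infty(x,\pm x^{3/2})=\pm b_4x^{11/2}+O(x^6)\qquad(x\downarrow0)$$

forces $b_4=0$. This contradiction proves the claim.

*Step 4: comparison with the window.* We now have $r=r(W)\to0$.

If $r/\rho\to\infty$, the limit of $r^{-4}W(rz)$ has order less than four. Lemma 8 gives a fibred decomposition of $W$ at a scale comparable to $r$, which exceeds $\rho$.

If $r=O(\rho)$, choose $R$ with $R/\rho\to\infty$ and $\epsilon/R^6\to\infty$. By Lemma 11, $R^{-4}W(Rz)$ is a sum of squares at scale $1$. Its limit equals $y^4$ on $x=0$. Lemma 7 then gives a fibred decomposition of $W$ at a scale comparable to $R$, which exceeds $\rho$. $\square$

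## APPENDIX D: PROOF OF LEMMA 9

We show that counterexamples would produce maps of degree $\pm7$, and that their limit cannot account for this degree.

*The degree is $\pm7$.* Suppose that nonnegative sextics $Q\to q+|z|^6$ are not sums of squares. Let $\kappa>0$ be minimal such that

$$Q^*=Q+\kappa(1+|z|^2)^3$$

is a sum of squares. The limit $q+|z|^6$ is a sum of squares, and $(1+|z|^2)^3$ is interior to that cone. Hence $\kappa\to0$.

Homogenize with a variable $t$. Then $Q^*$ is a strictly positive form on the boundary of the cone. It is annihilated by an extreme functional $\Lambda$ that is not a point evaluation.

Every cubic in a decomposition of $Q^*$ belongs to the three-dimensional kernel in Lemma 2. Two real ternary cubics always have a common real zero. Consequently $Q^*=|g|^2$ for a basis $g=(g_1,g_2,g_3)$ of that kernel.

Extend $\Lambda$ by zero to the other degrees of $\mathbb R[x,y,t]/(g)$. Its bilinear form is positive definite on the seven-dimensional middle piece and hyperbolic on the rest. By Lemma 3, $g/|g|$ has degree $\pm7$. Pass to a subsequence on which the sign is fixed and $g\to g_\infty$.

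*Counting solutions in the limit.* Since $|g_\infty|^2=t^2q+|z|^6$, we have $g_\infty=t\alpha+\beta$. Here $\alpha$ and $\beta$ are vectors of binary forms of degrees two and three, with

$$|\alpha|^2=q,\qquad \alpha\cdot\beta=0,\qquad|\beta|^2=|z|^6 .$$

The greatest common divisor $d$ of the components of $\alpha$ is $1$, $y$ or $xy$ for types 1, 2 or 3, respectively. Let $k=\deg d$.

For $v\in S^2$, the condition $g\parallel v$ consists of two cubic equations. Since $g$ is odd, for almost every $v$ its degree is the sum of $\operatorname{sign}\det Dg$ over the real projective solutions.

The limiting equations are $t\alpha_i+\beta_i=0$ for $i=1,2$, in coordinates orthogonal to $v$. Eliminating $t$ gives $\det(\alpha,\beta,v)=0$. For almost every $v$, the following hold.

- The forms $\alpha_1/d$ and $\alpha_2/d$ have no common root.
- The form $\det(\alpha/d,\beta,v)$ is nonzero and does not vanish at the roots of $d$. Indeed, at real directions $\alpha/d$ and $\beta$ are nonzero and orthogonal.

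Thus the complex solutions other than $O=(0:0:1)$ correspond, with multiplicity, to the $5-k$ roots of $\det(\alpha/d,\beta,v)$. By Bézout's theorem, $O$ has multiplicity $4+k$.

Let $I(v)$ be the signed count of the real limiting solutions other than $O$. For almost every $v$, these are simple and persist with their signs. Nonreal solutions stay nonreal, and at most $4+k$ solutions approach $O$. Therefore $|\pm7-I(v)|\le4+k$. The mean $\langle I\rangle$ over $S^2$ satisfies

$$|\langle I\rangle|\ge3-k .\tag{6}$$

*Computing the mean.* On the unit circle $z=(\cos\theta,\sin\theta)$, put $e_1=\alpha/|\alpha|$ and $e_2=\beta$. Along the ray of angle $\theta$ in the plane $t=1$,

$$g_\infty/|g_\infty|=e_1\cos\phi+e_2\sin\phi,$$

where $\phi$ increases from $0$ to $\pi/2$. The pulled-back area form is

$$\det(e_1,\ e_2,\ e_1'\cos\phi+e_2'\sin\phi)\,d\phi\,d\theta .$$

The term containing $e_1'$ cancels under $\theta\mapsto\theta+\pi$. The two hemispheres of the source contribute equally. By the area formula,

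$$\langle I\rangle=\pm\frac1{2\pi}\int_0^{2\pi}\det(e_1,e_2,e_2')\,d\theta .$$

We now contradict (6) for each type.

*Type 1 ($k=0$).* Bernstein's inequality gives $|e_2'|\le3$. Thus (6) forces $|\det(e_1,e_2,e_2')|\equiv3$. By Parseval's identity, $e_2$ contains only the frequencies $\pm3$, so it lies in a fixed plane. Then $e_1$ is normal to that plane. This makes $q$ a square, a contradiction.

*Type 2 ($k=1$).* After an orthogonal change in the target, $\alpha=y(x,y,0)$. Hence $\beta=(-yA,xA,B)$ for forms $A,B$ with $|z|^2A^2+B^2=|z|^6$. Divisibility by $|z|^2$ gives first $B=|z|^2l$ with $l$ linear, and then $A=c|z|^2$. Thus $l^2=(1-c^2)|z|^2$, so $l=0$. The vectors $e_1,e_2$ lie in a fixed plane, and $\langle I\rangle=0$.

*Type 3 ($k=2$).* Here $e_1$ is a constant vector times $\operatorname{sign}(xy)$. In the orthogonal plane, $e_2$ is a unimodular trigonometric polynomial, hence a monomial. The integrand is a constant times $\operatorname{sign}(xy)$, so again $\langle I\rangle=0$. $\square$

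## APPENDIX E: PROOF OF LEMMA 10

For a quartic $F$, let $\eta(F)$ be its distance, in coefficient norm, from the squares of real quadratics. We first prove an auxiliary bound. We then use a fixed-point argument when $F$ is far from a square, and factorization on a circle when it is close.

### A. An Auxiliary Bound

**Lemma 12.** *Let $F_\infty$ have leading form $|z|^4$. For every nonnegative quartic $F$ near $F_\infty$, there are real quadratics $u_1,u_2$ such that*

$$F\gtrsim\eta(F)\,(u_1^2+u_2^2)\quad\text{on }\mathbb R^2 .$$

*Their coefficients are uniformly bounded, and the resultant of their quadratic forms is uniformly bounded away from zero.*

*Proof.* It suffices to treat a subsequence of any sequence $F\to F_\infty$. By Lemma 1, $F=|V|^2$ for a convergent vector $V$ of six quadratics.

Suppose the quadratic forms of $V_\infty$ span at least two dimensions. They have no common factor, because their squares sum to $|z|^4$. Two fixed combinations of the components of $V$ then suffice.

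Otherwise, some fixed combination $u_1$ has quadratic form tending to $|z|^2$, and $F\gtrsim u_1^2$. The second eigenvalue of the Gram matrix of $V$ is $\gtrsim\eta(F)$. Hence there is a quadratic $v$ of unit norm, orthogonal to $u_1$, with $F\gtrsim\eta(F)v^2$.

If the quadratic form of $v_\infty$ is not a multiple of $|z|^2$, take $u_2=v$. If it is, subtract a multiple of $u_1$, so that $v_\infty$ becomes a nonzero affine function. Outside a fixed compact set, $|u_1|\gtrsim1+|z|^2$. It therefore suffices to find a bounded monic quadratic $u_2(x)$ with $|u_2|\lesssim|u_1|+|v|$ on a large fixed square.

If $v_\infty$ is constant, take $u_2=x^2$. Otherwise, rotate so that $v_\infty$ is proportional to $y-y_0$. On a large fixed polydisc, $v$ is a unit times $y-\varphi(x)$, where $\varphi\to y_0$. Also, $u_1(x,\varphi(x))$ is a unit times a real monic quadratic. Take this quadratic as $u_2$. $\square$

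Return to Lemma 10. After passing to a subsequence, either $\eta(F)/(\tau L)\to\infty$ or $\eta(F)=O(\tau L)$. In the second case $F_\infty$ is a square, and the hypotheses force $F_\infty=(|z|^2-\sigma)^2$ with $\sigma\ne0$.

### B. The Cases $\eta(F)/(\tau L)\to\infty$ and $\sigma<0$

For a large constant $C_1$, let $\mathcal D$ be the compact convex set of pairs $\Psi=(\Psi_1,\Psi_2)$ of quartics such that $\|\Psi_i\|\le C_1\tau$ and $x\Psi_1+y\Psi_2$ has quintic form $q_5$. For $\Psi\in\mathcal D$, define the quartic

$$F_\Psi=P-x\Psi_1-y\Psi_2+\kappa_\Psi,$$

where $\kappa_\Psi\ge0$ is the least constant making it nonnegative on $\mathbb R^2$.

Its minimum is attained in a fixed compact set, on which $P\ge0$. Hence $\kappa_\Psi$ is continuous in $\Psi$ and is $O(\tau)$. In particular, $F_\Psi=F+O(\tau)$.

Consider the correspondence

$$\Psi\longmapsto\Big\{\Psi'\in\mathcal D:\ |\Psi_i'|\le\frac{F_\Psi}{8L}\ \text{ on }\mathbb R^2,\ i=1,2\Big\}.$$

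It has a closed graph and convex values. We check that the values are nonempty.

Apply Lemma 12 to $F_\Psi$. When $\sigma<0$, take instead $u_1=x^2$ and $u_2=y^2$, using $F_\Psi\gtrsim(1+|z|^2)^2$. In either case,

$$\tau L\,(u_1^2+u_2^2)\le o(1)\,F_\Psi .$$

Let $U_1,U_2$ be the quadratic forms of $u_1,u_2$. They are coprime, so the map

$$(l_1,l_2,l_3)\longmapsto l_1U_1^2+l_2U_1U_2+l_3U_2^2$$

from triples of linear forms to quintic forms is injective. Both spaces have dimension six, and the bound on the resultant makes the inverse uniformly bounded. We may therefore choose each $\Psi_i'$ as a combination of $u_1^2,u_1u_2,u_2^2$ with coefficients $O(\tau)$. The implied constant does not depend on $C_1$, so the values are nonempty for large $\nu$.

Kakutani's theorem gives a fixed point $\Psi$. If $\kappa_\Psi>0$, then $F_\Psi$ vanishes at its minimizer. Both $\Psi_i$ vanish there too, which gives $P=-\kappa_\Psi<0$, a contradiction. Thus $\kappa_\Psi=0$, and

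$$P=\sum_\pm\Big(\frac14\pm\frac x{16L}\Big)(F_\Psi\pm8L\Psi_1)+\sum_\pm\Big(\frac14\pm\frac y{16L}\Big)(F_\Psi\pm8L\Psi_2).$$

The four quartics lie between $0$ and $2F_\Psi$. By Lemma 1, they are sums of squares of quadratics with bounded coefficients. The four linear weights have bounded holomorphic square roots on $\mathbb D_L^2$. This proves the lemma in these cases, with zero error.

### C. The Case $\eta(F)=O(\tau L)$ and $\sigma>0$

After a convergent invertible affine change and multiplication by a positive constant,

$$P=s^2+E,\qquad s=w\bar w-1,$$

where $w=x+jy$ and $\bar w=x-jy$. The coefficients of $E$ are $O(\tau L)$ in degrees at most four and $O(\tau)$ in degree five. The estimates below hold on complex polydiscs of radius $O(L)$.

Division by $s$ gives $E=H+s\mu$, where $H$ is harmonic and $\mu=O(\tau L^3)$. On the unit circle, $H=P$ is a nonnegative trigonometric polynomial of degree at most five. By the Fejér–Riesz theorem,

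$$H=\Big|\sum_{k=-2}^3g_kw^k\Big|^2\qquad(|w|=1).$$

Comparing coefficients gives $\sum|g_k|^2=O(\tau L)$ and $|g_3g_{-2}|=O(\tau)$. By reversing and conjugating the coefficients if necessary, assume $|g_3|\le|g_{-2}|$. Then $|g_3|^2=O(\tau)$.

Extend the factor to the plane by

$$G=\sum_{k=0}^3g_kw^k+g_{-1}\bar w+g_{-2}\bar w^2 .$$

Substituting $w\bar w=1+s$ in the monomials of $GG^\sharp$ gives

$$GG^\sharp=H+s\mu_0+s^2\mu_1 .$$

Here $\mu_0$ is harmonic of degree at most two, so $\mu_0=O(\tau L^3)$. Only $w^2\bar w^2$, $w^3\bar w^2$, $w^2\bar w^3$ and $w^3\bar w^3$ contribute to $\mu_1$. Hence

$$\mu_1=O(\tau L+\tau L^{3/2}+\tau L^2)=o(1).$$

Completing the square,

$$P=GG^\sharp+(1-\mu_1)\Big(s+\frac{\mu-\mu_0}{2(1-\mu_1)}\Big)^2-\frac{(\mu-\mu_0)^2}{4(1-\mu_1)} .$$

The first two terms are sums of squares of real holomorphic functions that are $O(L^2)$. The last term is $O(\tau^2L^6)$. $\square$
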